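\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\thelemma}{\thesection\arabic{lemma}}

\begin{document}
\title{Sharp Mixing and Bandwidth Conditions for Nonparametric Tests of Conditional Independence for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the mixing rates and bandwidths for which the conditional independence test process of Song and Wei (2021) has its Gaussian null limit. Let the conditioning vector have dimension $d$, the kernel have order $l$, the strong mixing coefficients be $O(s^{-a})$, and the bandwidth satisfy $h^d\asymp n^{-\gamma}$. Under regularity conditions, we prove weak convergence whenever
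\[
\max\Big\{\frac d{2l},\frac{d(1-3a)}{4(1+a)}\Big\}<\gamma<\min\Big\{1,\frac{1+a}2,\frac{3a}{1+a}\Big\}.
\]
None of the five bounds can be relaxed: if $\gamma\in(0,2)$ strictly violates one of them, the test process is unbounded in probability for some stationary series satisfying the null. The original theorem needs $\gamma<1/2$ and a mixing exponent that is at least $12$ and grows with the dimension. The smallest exponent that works in every dimension turns out to be $1/3$, so the coefficients need not be summable. A multiplier bootstrap is valid throughout the region.
\end{abstract}

\section{Introduction}

Two random vectors $Y$ and $Z$ are conditionally independent given $W$, written $Y\bot Z|W$ (Dawid, 1979), when their joint conditional law is the product of its marginals. Granger non-causality and restrictions on the Markov order of a series both take this form.

Tests of this hypothesis for time series were first built on local smoothing, as in Su and White (2007) and Wang and Hong (2018). For independent data, Delgado and Gonz\'alez Manteiga (2001) reached the parametric rate with a density-weighted empirical process, and Song and Yuan (2026) give a projected version of it. Song and Wei (2021) carried the density-weighted process to time series, and their Theorem 1 is the result we improve. More recent tests for time series use residual covariances (Wieck-Sosa et al., 2025; Shi and Shah, 2026) or conditional generators (Xie et al., 2027). These are different statistics, justified under rate conditions on fitted regressions or generators.

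The difficulty with the density-weighted process is a degenerate $U$-process whose kernel concentrates as the bandwidth $h$ shrinks. Even for independent data such a term matters when $h$ is too small; see Cattaneo et al.\ (2014). For degenerate $U$-statistics of mixing data, see Yoshihara (1976), Dehling and Wendler (2010) and Kim et al.\ (2011). Song and Wei bound a high moment of this term and take a union bound over a grid. As a result they need $nh^{2d}\to\infty$, where $d$ is the dimension of $W$, and mixing coefficients $\alpha(s)=o(s^{-4\bar d})$, where $\bar d\ge3$ is the dimension of $(W,Y,Z)$.

In this paper we keep their statistic and find, up to its boundary, the exact set of mixing and bandwidth exponents for which their limit holds. In every dimension, $\alpha(s)=O(s^{-1/3})$ suffices for all the bandwidths they allow, and the exponent $1/3$ cannot be lowered. The rate $\alpha(s)=O(s^{-1})$ suffices for every bandwidth exponent that is available with independent data, and this exponent cannot be lowered either. We also drop their assumptions that $Y$ and $Z$ have densities and that the conditional distribution functions are H\"older continuous in $y$ and $z$. To our knowledge, neither convergence under non-summable mixing nor the necessity of any mixing rate was known for this process.

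The proof uses several existing devices. We factor the $U$-statistic kernel through a Hilbert space, as Zhou (2014) and Dehling et al.\ (2015) do for fixed kernels. We treat orthants by dyadic decomposition, as in Rio (2017, Chapter 7), and use martingale approximation in the manner of Gordin (1969). What is new is a bound for localized degenerate $U$-statistics that is sharp in probability (Lemma \ref{B4}), and the processes that show it is sharp.

Section 2 describes the test. Section 3 gives its null limit, and Section 4 shows that the conditions are necessary. Section 5 treats the bootstrap and consistency, and Section 6 concludes. Assumptions, technical lemmas and main proofs are in Appendices A, B and C.

\section{The testing procedure}

Let $\chi_t=(W_t,Y_t,Z_t)$ be strictly stationary with values in $\R^{d}\times\R^{d_y}\times\R^{d_z}$ and marginal law $P_0$. Let $f$ be the density of $W_t$ and $\F_t=\sigma(\chi_s:s\le t)$. The vector $W_t$ may contain lagged responses. As in Song and Wei (2021), we assume the Markov property
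\begin{equation}\label{markov}
\pr(Y_t\le y,Z_t\le z\mid W_t,\F_{t-1})=\pr(Y_t\le y,Z_t\le z\mid W_t)\quad\text{a.s.\ for all }(y,z).
\end{equation}
It does not require $\{W_t\}$ to be a Markov chain. The null hypothesis is $\text{H}_0:Y_t\bot Z_t|W_t$.

Fix a weight function $\varphi(x,w)$, with $w$ in a bounded Borel set $\W$ of a Euclidean space. For $\theta=(w,y,z)\in\Theta=\W\times\R^{d_y+d_z}$ put
\[
e_t(\theta)=\varphi(W_t,w)\{1(Y_t\le y)-F_{Y|W}(y|W_t)\}\{1(Z_t\le z)-F_{Z|W}(z|W_t)\}f(W_t).
\]
Under $\text{H}_0$ and \eqref{markov}, these are martingale differences. With a kernel $K$, write
\[
J=h^{-d},\qquad K_{st}=K\Big(\frac{W_s-W_t}h\Big),\qquad c_n=\frac{J}{\sqrt n(n-1)}.
\]
The test process of Song and Wei is
\[
S_n(\theta)=c_n\sum_{t=1}^n\sum_{s\ne t}K_{st}\,\varphi(W_t,w)1(Y_t\le y)\{1(Z_t\le z)-1(Z_s\le z)\}.
\]
One rejects for large values of $KS_n=\sup_\Theta|S_n|$ or, when $\W\subset\R^d$, of $CvM_n=\int_\Theta S_n^2\,dF_n$. Here $F_n$ is the empirical law of $\chi_1,\dots,\chi_n$.

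\section{Asymptotic null distributions}

The assumptions are listed in Appendix A. In them, $a>0$ is the mixing exponent, so that $\alpha(s)=O(s^{-a})$, and $l$ is the order of the kernel. Define $\gamma_n$ by $h^d=n^{-\gamma_n}$, and let
\[
\gamma_-=\frac{d(1-3a)}{4(1+a)},\qquad
\gamma_+=\min\Big\{1,\frac{1+a}2,\frac{3a}{1+a}\Big\}=
\begin{cases}3a/(1+a),&a\le2-\sqrt3,\\(1+a)/2,&2-\sqrt3\le a\le1,\\1,&a\ge1.\end{cases}
\]
The bandwidth condition is
\begin{equation}\label{band}
nh^{2l}\to0,\qquad \gamma_-<\liminf_n\gamma_n\le\limsup_n\gamma_n<\gamma_+.
\end{equation}

\begin{theorem}\label{thm1}
Let \eqref{markov}, \eqref{band} and Assumptions A1--A5 hold. Under $\mathrm{H}_0$,
\[
\sup_{\theta\in\Theta}\Big|S_n(\theta)-\frac1{\sqrt n}\sum_{t=1}^ne_t(\theta)\Big|=o_p(1)
\qquad\text{and}\qquad S_n\rightsquigarrow S_\infty\ \text{ in }\ell^\infty(\Theta),
\]
where $S_\infty$ is a tight centered Gaussian process with covariance $\E[e_1(\theta)e_1(\theta')]$.
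\end{theorem}

\begin{remark}\rm
If $a\ge1/3$, then $\gamma_-\le0$ and $\gamma_+\ge2/3$. So \eqref{band} holds for every bandwidth with $nh^{2l}\to0$ and $nh^{2d}\to\infty$. If $a\ge1$, a suitable bandwidth exists as soon as $l>d/2$, where Song and Wei need $l>d$. For example, a second-order kernel can be used for $d\le3$ instead of only $d=1$.
\end{remark}

\begin{corollary}\label{cor1}
Under the conditions of Theorem \ref{thm1}, $KS_n\rightsquigarrow\sup_\Theta|S_\infty|$ and $CvM_n\rightsquigarrow\int_\Theta S_\infty^2\,dP_0$.
\end{corollary}

\section{Necessity of the mixing and bandwidth conditions}

The next theorem shows that every exponent in \eqref{band} is exact. It applies to the usual kernels and to weights such as $\cos(w^\top x)$ with $0\in\W$.

\begin{theorem}\label{thm2}
Fix $a>0$ and $d\ge1$. Let $K$ satisfy A3 with $K(0)>0$, and let $\varphi$ satisfy A2 and A4 with $\varphi(\cdot,w_0)\equiv1$ for some $w_0\in\W$. Let $h^d\asymp n^{-\gamma}$ with $0<\gamma<2$, and suppose
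\[
\gamma<\max\{d/(2l),\gamma_-\}\qquad\text{or}\qquad\gamma>\gamma_+.
\]
Then there is a single process, not depending on $n$, which satisfies \eqref{markov}, $\mathrm{H}_0$ and A1--A5, and for which $S_n(w_0,0,0)$ is not bounded in probability.
\end{theorem}

The bounds $d/(2l)$ and $1$ are the familiar bias and variance restrictions for independent data. The other three come from serial dependence.
\begin{itemize}
\item Above $(1+a)/2$, it is enough that $W_t$ occasionally returns close to an earlier point at which the product of the residuals was positive.
\item Above $3a/(1+a)$, the sample can contain one episode of length about $n^{1/(1+a)}$ in which $W_t$ favors the regions where these products have had a positive sum.
\item Below $\gamma_-$, one such episode in which the density of $W_t$ oscillates at wavelength $h$ undoes the bias reduction of a higher-order kernel.
\end{itemize}

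\begin{remark}\rm
If $a<1/3$, then $\gamma_->\gamma_+$ for large $d$, and no $\gamma\in(0,2)$ works. Thus $1/3$ is the smallest mixing exponent that is sufficient in all dimensions. For the choices $d=1$, $l=2$, $h\asymp n^{-1/3.5}$ in the simulations of Song and Wei, the critical exponent is $a=2/19$.
\end{remark}

\section{Bootstrap}

Let $\widehat f_t=\frac J{n-1}\sum_{s\ne t}K_{st}$ and $\widehat p_{Y,t}(y)=\frac J{n-1}\sum_{s\ne t}K_{st}1(Y_s\le y)$. Let $\widehat F_{Y,t}(y)$ be the point of $[0,1]$ nearest to $\widehat p_{Y,t}(y)/\widehat f_t$, or zero if $\widehat f_t=0$. Define $\widehat p_{Z,t}$ and $\widehat F_{Z,t}$ in the same way. Substituting these estimates into $e_t$ gives $\widehat e_t$, and we set
\[
S_n^*(\theta)=\frac1{\sqrt n}\sum_{t=1}^n\widehat e_t(\theta)v_t .
\]
The multipliers $v_t$ are i.i.d., bounded and independent of the data, with mean zero and variance one. This is the bootstrap of Song and Wei except for the restriction to $[0,1]$, which has no effect when $K\ge0$.

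\begin{theorem}\label{thm3}
Let \eqref{markov}, \eqref{band} and A1--A5 hold, with $\mathrm{H}_0$ true or false. Conditionally on the data, $S_n^*$ converges weakly in probability to a tight centered Gaussian process with covariance $\E[e_1(\theta)e_1(\theta')]$. Moreover, $n^{-1/2}S_n(\theta)\to\E e_1(\theta)$ in probability for each $\theta$.
\end{theorem}

Hence the bootstrap $KS_n$ test has the nominal asymptotic level when its limit law is continuous, and it is consistent when $\E e_1(\theta)\ne0$ for some $\theta$.

\section{Conclusion}

The Gaussian limit of the density-weighted process holds inside an explicit region of mixing and bandwidth exponents and can fail outside it. The region includes series with non-summable mixing coefficients, and the multiplier bootstrap needs no blocking there. We have not settled the boundary of the region, and we have not treated local alternatives or series that violate \eqref{markov}.

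\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. \emph{Probab. Surv.} 2.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158.

Cattaneo, M. D., R. K. Crump and M. Jansson (2014). Small bandwidth asymptotics for density-weighted average derivatives. \emph{Econometric Theory} 30.

Dawid, A. P. (1979). Conditional independence in statistical theory. \emph{J. R. Stat. Soc. B} 41.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10.

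Dehling, H., O. Sharipov and M. Wendler (2015). Bootstrap for dependent Hilbert space-valued random variables with application to von Mises statistics. \emph{J. Multivariate Anal.} 133.

Dehling, H. and M. Wendler (2010). Central limit theorem and the bootstrap for $U$-statistics of strongly mixing data. \emph{J. Multivariate Anal.} 101.

Delgado, M. A. and W. Gonz\'alez Manteiga (2001). Significance testing in nonparametric regression based on the bootstrap. \emph{Ann. Statist.} 29.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10.

Kim, T. Y., Z.-M. Luo and C. Kim (2011). The central limit theorem for degenerate variable $U$-statistics under dependence. \emph{J. Nonparametr. Stat.} 23.

Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

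Shi, J. and R. D. Shah (2026). Conditional independence testing in time series. arXiv:2609.20772.

Song, X. and H. Wei (2021). Nonparametric tests of conditional independence for time series. arXiv:2110.04847.

Song, X. and J. Yuan (2026). A projection approach to nonparametric significance and conditional independence testing. arXiv:2602.15289.

Su, L. and H. White (2007). A consistent characteristic function-based test for conditional independence. \emph{J. Econometrics} 141.

Wang, X. and Y. Hong (2018). Characteristic function based testing for conditional independence: a nonparametric regression approach. \emph{Econometric Theory} 34.

Wieck-Sosa, M., M. F. C. Haddad and A. Ramdas (2025). The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647.

Xie, P., Y. Zhang, Y. Yang and X. Shao (2027). Self-normalized conditional independence testing for time series with conditional generators. arXiv:2612.49051.

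Yoshihara, K. (1976). Limiting behavior of $U$-statistics for stationary, absolutely regular processes. \emph{Z. Wahrsch. Verw. Gebiete} 35.

Zhou, Z. (2014). Inference of weighted $V$-statistics for nonstationary time series and its applications. \emph{Ann. Statist.} 42.\par}

\appendix
\section{Assumptions}

\begin{itemize}
\item[A1] $\{\chi_t\}$ is strictly stationary and strongly mixing, with $\alpha(s)=O(s^{-a})$ for some $a>0$.
\item[A2] $\varphi$ is real, and $|\varphi(x,w)-\varphi(x,w')|\le C_\varphi(x)|w-w'|^\nu$ for some $\nu\in(0,1]$, with $\E C_\varphi(W_1)<\infty$.
\item[A3] $K(u)=\prod_{j=1}^dk(u_j)$, where $k$ is even and Lipschitz, $\int k=1$, $\int u^ik=0$ for $0<i<l$, $\int u^lk\neq0$, and $|k(u)|+|k'(u)|\le C(1+|u|)^{-l-2}$ a.e. In particular, $l\ge2$ is even.
\item[A4] The functions $f$, $\varphi(\cdot,w)$, $F_{Y|W}(y|\cdot)$ and $F_{Z|W}(z|\cdot)$, and their partial derivatives up to order $l-1$, are bounded and Lipschitz on $\R^d$, uniformly in $(w,y,z)$.
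\item[A5] There are constants $C_m$ and a bounded density $g$ with all moments finite such that, for all distinct $t_1,\dots,t_m$, the vector $(W_{t_1},\dots,W_{t_m})$ has a density at most $C_m\prod_ig(x_i)$.
\end{itemize}

\noindent\textbf{Remark on A1.} Song and Wei require $\sum_ss^{2m-1}\alpha(s)^{\eta/(2m+\eta)}<\infty$ with $4m\ge\bar d+(\bar d^2+4\eta\bar d)^{1/2}$. Writing $x=2m$, this gives $\eta\le x(x-\bar d)/\bar d$. By monotonicity $\alpha(s)=o(s^{-x-x^2/\eta})$, and $x+x^2/\eta\ge x^2/(x-\bar d)\ge4\bar d$.

\smallskip\noindent\textbf{Remark on A3--A5.} The Lipschitz and decay conditions on $k$ are additions to their list. Gaussian and Epanechnikov kernels of every order satisfy them. A4 is not in their list, but smoothness of this order is used in the Taylor expansions in their proof. Like their continuity assumption, it excludes indicator weights. When $W_t$ is bounded, as their proof also takes it to be, A5 is their assumption of bounded joint densities, with the bound uniform in the indices.

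\section{Technical Lemmas}

We write $x\lesssim y$ if $x\le Cy$ with $C$ free of $n$ and of the indices. We write $x\lessapprox y$ if $x\lesssim n^\varepsilon y$ for every $\varepsilon>0$, and $X=O_p^*(y)$ if $X=O_p(n^\varepsilon y)$ for every $\varepsilon>0$. Hilbert spaces are real and separable, and $\|X\|_m=(\E\|X\|^m)^{1/m}$.

\begin{lemma}[Known inequalities]\label{B1}
(i) (Dehling and Philipp, 1982, Lemma 2.2.) Let $X,X'$ be Hilbert-valued and measurable for $\sigma$-fields $\G,\G'$ with strong mixing coefficient $\alpha$. If $1/m+1/m'<1$, with $\infty$ allowed, then
\[
|\E\langle X,X'\rangle-\langle\E X,\E X'\rangle|\le15\,\alpha^{1-1/m-1/m'}\|X\|_m\|X'\|_{m'}.
\]
By duality, $\|\E[X|\G']-\E X\|_r\le15\,\alpha^{1/r-1/m}\|X\|_m$ for $1\le r<m\le\infty$.

(ii) (Burkholder, 1988.) Hilbert-valued martingale differences satisfy $\|\sum d_j\|_m\lesssim\|(\sum\|d_j\|^2)^{1/2}\|_m$ for $1<m<\infty$. Hence $\|\sum d_j\|_m^2\lesssim\sum\|d_j\|_m^2$ if $m\ge2$, and $\E\|\sum d_j\|^m\lesssim\sum\E\|d_j\|^m$ if $m\le2$.

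(iii) (Freedman, 1975.) If real martingale differences are bounded by $c$ and their conditional variances sum to at most $v$, then $\pr(|\sum d_j|>x)\le2\exp\{-x^2/(2v+2cx)\}$.

(iv) (Cs\'aki and Fischer; see Bradley, 2005, Theorem 5.1.) If countably many pairs $(X_i,X_i')$ are independent, the maximal correlation of $(X_i)_i$ and $(X_i')_i$ is the supremum of the maximal correlations of the pairs.

(v) (Bonami, 1970.) A polynomial $X$ of degree two in independent fair signs satisfies $\E X^4\le81(\E X^2)^2$.
\end{lemma}

For the rest of this appendix, assume \eqref{markov}, A1 with $a\le1$, A5, and $1\le J\le n$. Put
\[
p=1+a,\qquad q=n^{1/p},\qquad \kappa(u)=\prod_{j=1}^d(1+|u_j|)^{-2},\qquad \bar\kappa_{st}=(\kappa*\kappa)\Big(\frac{W_s-W_t}h\Big).
\]

A \emph{local feature} is a measurable map $\zeta$ from the sample space to $L^2(\R^d;\mathcal H)$, for some Hilbert space $\mathcal H$, such that
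\[
\|\zeta(\chi_t)(\omega)\|_{\mathcal H}\le\kappa(W_t/h-\omega)\qquad\text{for all }\omega\in\R^d .
\]
Both $\zeta$ and $\mathcal H$ may depend on $n$. We call $\zeta$ \emph{conditionally centered} if $\E[\zeta(\chi_t)|W_t]=0$. By \eqref{markov}, the $\zeta(\chi_t)$ are then martingale differences. Write $\xi_t=\zeta(\chi_t)-\E\zeta(\chi_t)$ and $N_I=\sum_{t\in I}\xi_t$.

The function $\mu(\omega)=\int\kappa(x/h-\omega)g(x)\,dx$ is $O(1/J)$ and has bounded integral. Together with A5 this gives
\begin{equation}\label{pair}
\E\|\xi_s(\omega)\|\,\|\xi'_t(\omega')\|\lesssim\mu(\omega)\mu(\omega')\quad(s\ne t),\qquad\int\mu^2\lesssim1/J,
\end{equation}
for any two local features $\zeta,\zeta'$.

For $N,N'\in L^2(\R^d;\mathcal H)$, let $\Gamma(N,N')$ be the operator on $L^2(\R^d)$ with kernel $\langle N(\omega),N'(\omega')\rangle$. Then $\Gamma(N)=\Gamma(N,N)$ has quadratic form $\psi\mapsto\|\int\psi N\|^2$ and trace $\|N\|^2$. For $N'\in L^2(\R^d;\mathcal H')$ define $N\odot N'=\int N(\omega)\otimes N'(\omega)\,d\omega\in\mathcal H\otimes\mathcal H'$. Then
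\begin{equation}\label{odot}
\|N\odot N'\|^2=\langle\Gamma(N),\Gamma(N')\rangle_{\HS}\le\|N\|^2\|N'\|^2.
\end{equation}
We use the fact that the Hilbert--Schmidt norm is monotone in the order $\preceq$ on positive operators.

We also need a partition of the pairs $s<t$ in an interval of length $L$. For $r=1,2,4,\dots$, cut the interval from the left into blocks $I_{r,1},I_{r,2},\dots$ of length $r$, the last possibly shorter. If $t-s\ge2$, there is a largest $r$ at which the block numbers of $s$ and $t$ differ by at least two, and there they differ by two or three. So these pairs are partitioned into \emph{squares} $I_{r,j}\times I_{r,j'}$ with $j'-j\in\{2,3\}$. There are $O(L/r)$ squares of scale $r$, and the two sides of each are at least $r$ apart.

\begin{lemma}\label{B2}
For every $m$ and $|I|\le L$, we have $\|N_I\|_m\lesssim\sqrt L+L/\sqrt J$. Also $\max_{t\le n}\sum_{s\le n}\bar\kappa_{st}=O_p^*(n/J)$.
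\end{lemma}

\begin{proof}
Let $\Lambda=\|\sum_{t\in I}\kappa(W_t/h-\cdot)\|_{L^2}$, so that $\|N_I\|\le\Lambda+\E\Lambda$. For integer $m$, both $\Lambda^{2m}=(\sum_{s,t\in I}\bar\kappa_{st})^m$ and $(\sum_s\bar\kappa_{st})^m$ expand into nonnegative terms involving at most $2m$ times each. By A5 we may therefore take the $W_t$ to be i.i.d.\ with density $g$.

The sum inside $\Lambda$ then has mean $|I|\mu$, of norm $O(L/\sqrt J)$. Its centered part has $m$-norm $O(\sqrt L)$ by Lemma \ref{B1}(ii). Given $W_t$, the row sum $\sum_s\bar\kappa_{st}$ has independent, bounded, nonnegative terms and mean $O(n/J)$. Since $n/J\ge1$, its $m$-norm is $O(n/J)$ for every $m$. A union bound finishes the proof.
\end{proof}

Moments of $N_I$ are inflated by long episodes of dependence that are too rare to occur in the sample. The next lemma removes them without using observations outside $I$.

\begin{lemma}\label{B3}
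Fix $\varepsilon>0$. For each interval $I$ with $|I|\le L\le n$ there is a function $\widetilde N_I$ of $(\chi_t)_{t\in I}$ such that
\begin{enumerate}
\item[(i)] $\pr(\widetilde N_I\ne N_I)\lesssim n^{-\varepsilon}L/n$;
\item[(ii)] $\|\widetilde N_I\|\le n^\varepsilon\{\sqrt L+(L\wedge q)/\sqrt J\}$;
\item[(iii)] $\E\|\widetilde N_I\|^2\lesssim n^\varepsilon(L/n)(n+q^2/J)$;
\item[(iv)] $\|\E\Gamma(\widetilde N_I)\|_{\HS}\lesssim n^\varepsilon(L/n)(nJ^{-a/p}+q^2/J)$.
\end{enumerate}
If $\zeta$ is conditionally centered, there is a choice that satisfies (i), $\|\widetilde N_I\|\le n^\varepsilon\sqrt L$ and $\|\E\Gamma(\widetilde N_I)\|_{\rm op}\lesssim L/J$.
\end{lemma}

\begin{proof}
\emph{Step 1: short intervals.} We show that
\begin{equation}\label{short}
\|\E\Gamma(N_I)\|_{\HS}\lessapprox LJ^{-a/p}\qquad\text{if }|I|\le L\le J.
\end{equation}
Let $\chi^*$ be an independent copy of $\chi_t$. By \eqref{odot},
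\[
\|\E\Gamma(\xi_t)\|_{\HS}^2\le\|\E\Gamma(\zeta(\chi_t))\|_{\HS}^2=\E\|\zeta(\chi_t)\odot\zeta(\chi^*)\|^2\lesssim1/J.
\]
By \eqref{pair}, $\|\E\Gamma(\xi_s,\xi_t)\|_{\HS}\lesssim1/J$ for $s\ne t$. So the pairs with $|s-t|\le1$ contribute $O(L/\sqrt J)$, which suffices since $a/p\le1/2$.

A square $I'\times I''$ of scale $r$ contributes $O(r^2/J)$ for the same reason. Its contribution is also at most $\sup_T|\E\langle N_{I'},TN_{I''}\rangle|$, over operators $T$ on $L^2(\R^d)$ of Hilbert--Schmidt norm one. Such $T$ act as contractions on $L^2(\R^d;\mathcal H)$. Lemmas \ref{B1}(i) and \ref{B2}, with large moments, bound this supremum by $\lessapprox r^{1-a}$. So scale $r$ contributes $\lessapprox L\min(r/J,r^{-a})\le LJ^{-a/p}$. Summing over $O(\log n)$ scales gives \eqref{short}.

\emph{Step 2: decomposition.} We write $N_I=M+R$, where for every $m$
\begin{equation}\label{MR}
\|M\|_m\lesssim\sqrt L,\qquad\|\E\Gamma(M)\|_{\HS}\lessapprox LJ^{-a/p},\qquad\E\|R\|^p\lessapprox LJ^{-p/2}.
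\end{equation}
If $L\le J$, take $R=0$. Otherwise cut $I$ into blocks $I_{r,j}$. Let $\G_{r,j}$ be generated by the observations in the first $j$ blocks, and be trivial for $j\le0$. Put
\[
u_{r,j}=\E[N_{I_{r,j}}|\G_{r,j-2}],\qquad R_r=\sum_ju_{r,j},
\]
so that $R_r=0$ for $r\ge L$. Let $r_0$ be the largest power of two not exceeding $J$, and take $R=R_{r_0}$.

Separating even and odd $j$ writes $M=\sum_j(N_{I_{r_0,j}}-u_{r_0,j})$ as a sum of two martingales. Their $O(L/r_0)$ increments have $m$-norm $O(\sqrt{r_0})$, which gives the first bound in \eqref{MR}. Orthogonality gives $\E\Gamma(M)\preceq2\sum_j\E\Gamma(N_{I_{r_0,j}})$, so the second follows from \eqref{short}.

For $r_0\le r<L$ we have
\[
R_r-R_{2r}=\sum_j\big(u_{r,j}-\E[u_{r,j}|\G_{r,2\lceil j/2\rceil-4}]\big).
\]
The $j$th term is $\G_{r,j-2}$-measurable and has mean zero given $\G_{r,j-4}$. So this too is a sum of two martingales. Lemmas \ref{B1}(i) and \ref{B2} give $\E\|u_{r,j}\|^p\lessapprox r^{-a}(r/\sqrt J)^p=rJ^{-p/2}$. By Lemma \ref{B1}(ii), $\E\|R_r-R_{2r}\|^p\lessapprox LJ^{-p/2}$. Summing over scales gives the third bound.

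\emph{Step 3: truncation.} Let
\[
\widetilde N_I=M1(\|M\|\le n^\varepsilon\sqrt L)+\widetilde R,\qquad\widetilde R=R1\big(\|R\|\le n^\varepsilon(L\wedge q)/\sqrt J\big).
\]
Then (ii) holds. The probability that $M$ is truncated is smaller than every power of $n$. The same holds for $R$ when $L\le q$, because $\|R\|_m\lesssim L/\sqrt J$ by Lemma \ref{B2} and \eqref{MR}. When $L>q$, the $p$th moment and $q^p=n$ bound that probability by $\lessapprox n^{-p\varepsilon}L/n$. This proves (i). Next,
\[
\E\|\widetilde R\|^2\le(n^\varepsilon q/\sqrt J)^{2-p}\,\E\|R\|^p\lesssim n^\varepsilon(L/n)q^2/J.
\]
Since $\Gamma(\widetilde N_I)\preceq2\Gamma(M)+2\Gamma(\widetilde R)$, (iii) and (iv) follow.

In the conditionally centered case take $M=N_I$ and $R=0$. Lemma \ref{B1}(ii) gives $\|M\|_m\lesssim\sqrt L$, and hence (i). For a unit vector $\psi\in L^2(\R^d)$, orthogonality and Young's inequality give
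\[
\E\Big\|\int\psi N_I\Big\|^2\le L\,\E(|\psi|*\kappa)^2(W_1/h)\lesssim L/J.\qedhere
\]
\end{proof}

\begin{lemma}\label{B4}
For local features $\zeta,\zeta'$ let $U=\sum_{1\le s<t\le n}\xi_s\odot\xi_t'$, and put $\Delta=nJ^{-a/p}+n^{1-a/2}$. Then
\begin{equation}\label{U1}
\|U\|=O_p^*(\Delta+q^2/J).
\end{equation}
If $a\le1/2$ and at least one feature is conditionally centered, then
\begin{equation}\label{U2}
\|U\|=O_p^*\big(\Delta+q^{3/2}/\sqrt J+\sqrt n\,q/J\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{pair}, $\E\|\xi_s\odot\xi_t'\|\lesssim1/J$. So the adjacent pairs and the squares of scale $r\le J^{1/p}$ together contribute $O_p(nJ^{-a/p})$.

Fix $\varepsilon>0$. For each square $I\times I'$ of scale $r>J^{1/p}$, replace $N_I\odot N'_{I'}$ by $T=\widetilde N_I\odot\widetilde N'_{I'}$, using Lemma \ref{B3} with $L=r$. The probability that any replacement changes anything is $O(n^{-\varepsilon}\log n)$. Let $b$ be the product of the two deterministic norm bounds from that lemma. Let $V$ be the largest value of $\langle\E\Gamma(\widetilde N_I),\E\Gamma(\widetilde N'_{I'})\rangle_{\HS}$ at this scale.

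Apply Lemma \ref{B1}(i) in the space of Hilbert--Schmidt operators. By \eqref{odot},
\[
\E\|T\|^2\lesssim V+r^{-a}b^2.
\]
If $I=I_{r,j}$, then
\[
\E[T|\F_{jr}]=\widetilde N_I\odot\E\widetilde N'_{I'}+\widetilde N_I\odot\big(\E[\widetilde N'_{I'}|\F_{jr}]-\E\widetilde N'_{I'}\big).
\]
Since $\Gamma(\E\widetilde N'_{I'})\preceq\E\Gamma(\widetilde N'_{I'})$, the first term has expected norm at most $\sqrt V$. The second has expected norm $O(r^{-a}b)$ by Lemma \ref{B1}(i). The differences $T-\E[T|\F_{jr}]$ are $\F_{(j+3)r}$-measurable, so two of them are orthogonal when their values of $j$ differ by three or more. Therefore the sum over the squares of scale $r$ satisfies
\begin{equation}\label{scale}
\E\Big\|\sum T\Big\|\lesssim\frac nr\sqrt V+(x+\sqrt x)\,b,\qquad x=nr^{-p}=(q/r)^p.
\end{equation}

In the general case, Lemma \ref{B3} gives
\[
(n/r)\sqrt V\lesssim n^\varepsilon(\Delta+q^2/J),\qquad b\lesssim n^{2\varepsilon}\{r+(r\wedge q)^2/J\}.
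\]
For $J^{1/p}<r\le n$ we have $xr\le nJ^{-a/p}$ and $\sqrt x\,r\le n^{1-a/2}$. Also $(x+\sqrt x)(r\wedge q)^2\le2q^2$, because $p\le2$. Summing \eqref{scale} over scales proves \eqref{U1}.

If one feature is conditionally centered, bound $V$ by the operator norm for that feature times the trace for the other. This gives
\[
(n/r)\sqrt V\lesssim n^\varepsilon(n/\sqrt J+\sqrt n\,q/J),\qquad b\le n^{2\varepsilon}\{r+\sqrt r\,(r\wedge q)/\sqrt J\}.
\]
Here $n/\sqrt J\le\Delta$. For $1\le p\le3/2$ we have $(x+\sqrt x)\sqrt r\,(r\wedge q)\le2q^{3/2}$, as one sees by treating $r\le q$ and $r>q$ separately. This proves \eqref{U2}.
\end{proof}

\section{Main Proofs}

We enlarge $\Theta$ to a set $\bar\Theta$ as follows. For each coordinate $V$ of $(Y,Z)$, allow any left half-line $D_V$, open or closed, including $\emptyset$ and $\R$. An \emph{orthant} is a product of such half-lines. All the processes extend to $\bar\Theta$, and the bounds in A4 extend by pointwise limits. Define
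\[
\varrho(\theta,\theta')=|w-w'|^\nu+\sum_V\pr(V\in D_V\triangle D_V').
\]
Half-lines are nested, so the $\varrho$-covering numbers of $\bar\Theta$ grow polynomially. Write $\bar S_n=n^{-1/2}\sum_te_t$ and $\delta_n=n^{-(d+1)(d+3)}$.

\begin{lemma}\label{C1}
Assume \eqref{markov}, A2, A4 and A5.

(i) Uniformly in $x$,
\[
f(x)\Big\{|\varphi(x,w)-\varphi(x,w')|+\sum_V\pr(V\in D_V\triangle D_V'\mid W=x)\Big\}\lesssim\varrho(\theta,\theta')^{1/(d+1)}.
\]

(ii) There is a nonrandom family of polynomially many orthants, called grid orthants, with the following property. With probability tending to one, every $\theta$ has a partner $\theta'$ with the same $w$ and $\varrho(\theta,\theta')\lesssim\delta_n$, whose two orthants are grid orthants containing the same sample points as those of $\theta$.

(iii) For grid orthants $Q$ we have $1(y\in Q)=\langle c_Q,\Psi_Y(y)\rangle$, for vectors whose norms are bounded by a power of $\log n$. The same holds for $Z$ with a map $\Psi_Z$.
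\end{lemma}

\begin{proof}
(i) The left side is a Lipschitz function of $x$ with integral $O(\varrho)$. If it equals $c$ at some point, it is at least $c/2$ on a ball of radius proportional to $c$. Hence $c^{d+1}\lesssim\varrho$.

(ii) Quantiles of $V$ cut $\R$ into $O(1/\delta_n)$ pieces, each either a point or an open interval of probability at most $\delta_n$. Call these intervals gaps. Grid orthants are products of unions of initial pieces. By \eqref{markov} and (i), for $s<t$ the probability that $V_s$ and $V_t$ share a gap is at most
\[
\E\max_{\text{gaps }G}\pr(V_t\in G\mid W_t)\lesssim\pr(|W_t|>n)+n^d\delta_n^{1/(d+1)}\lesssim n^{-3}.
\]
So with probability tending to one, no gap holds two observations. An endpoint inside a gap can then be moved to one end of the gap without changing which observations the half-line contains.

(iii) Number the pieces. An initial segment is a disjoint union of $O(\log n)$ dyadic ranges of pieces, and each piece lies in $O(\log n)$ such ranges. Let $\Psi_Y$ list the indicators of all products of dyadic ranges, and let $c_Q$ select those that partition $Q$.
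\end{proof}

\begin{lemma}\label{C2}
Under the conditions of Theorem \ref{thm1}, $\sup_\Theta|S_n-\bar S_n|=o_p(1)$.
\end{lemma}

\begin{proof}
Replacing $a$ by $a\wedge1$ preserves the hypotheses, so assume $a\le1$. For large $n$ we have $1\le J\le n$ and $\gamma_n>d/(2l)$. In particular $l>d/2$.

\emph{Step 1: Hoeffding decomposition.} Let $A_t=\varphi(W_t,w)1(Y_t\le y)$ and $B_t=1(Z_t\le z)$. Write $\bar A_t=\bar A(W_t)$ and $\bar B_t=\bar B(W_t)$ for their means given $W_t$. Then $S_n=c_n\sum_{s<t}H(\chi_s,\chi_t)$, where
\[
H(\chi_s,\chi_t)=K_{st}(A_t-A_s)(B_t-B_s).
\]
Put $H_1=\int H(\cdot,\chi)\,dP_0(\chi)$ and $H_0=\int H_1\,dP_0$. The degenerate part of $H$ is $\bar H_{st}=H(\chi_s,\chi_t)-H_1(\chi_s)-H_1(\chi_t)+H_0$. By $\text{H}_0$, A3, A4 and Taylor's formula,
\[
JH_1(\chi_t)=J\!\int K\Big(\frac{x-W_t}h\Big)\{A_t-\bar A(x)\}\{B_t-\bar B(x)\}f(x)\,dx=e_t+O(h^l),
\]
uniformly in $\chi_t$ and $\theta$. Hence $JH_0=O(h^l)$ and, uniformly in $\theta$,
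\begin{equation}\label{hoef}
S_n=\bar S_n+c_n\sum_{s<t}\bar H_{st}+O(\sqrt n\,h^l).
\end{equation}
Passing from $\theta$ to its partner leaves $S_n$ unchanged. By Lemma \ref{C1}(i), it changes each $e_t$ by $O(n^{-d-3})$. So it remains to bound $c_n\sum_{s<t}\bar H_{st}$ uniformly over $w$ and grid orthants.

\emph{Step 2: factorizations.} Fix a small $\varepsilon>0$ and let $\iota_t=1(|W_t|\le n^\varepsilon)$. By A5, $\pr(\iota_t=0)$ is smaller than every power of $n$. We may therefore replace $H(\chi_s,\chi_t)$ by $\iota_s\iota_tH(\chi_s,\chi_t)$ before taking the degenerate part.

Since $l>d/2$, evaluation at $x$ in the $L^2$-Sobolev space of order $l$ on $\R^d$ is represented by a vector $\Phi(x)$ of bounded norm. By the Sobolev embedding theorem, $\Phi$ is Lipschitz if $l>d/2+1$. Let $\psi$ be any of $\varphi(\cdot,w)$, $\bar A$ and $\bar B$. Multiplying it by a smooth cutoff gives
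\[
\psi(x)=\langle c_\psi,\Phi(x)\rangle\quad\text{for }|x|\le n^\varepsilon,\qquad\|c_\psi\|\lesssim n^{\varepsilon d/2}.
\]
Integration by parts shows that $k$ is the convolution of $k+k'$ with $e^{-u}1(u>0)$. Taking products over coordinates, we obtain functions $K_1,K_2$ with
\begin{equation}\label{fac}
K_{st}=\int K_1(W_s/h-\omega)K_2(W_t/h-\omega)\,d\omega,\qquad(1+|u|)^2|K_i(u)|\lesssim\kappa(u).
\end{equation}
Suppose a kernel has the form $\langle c_\theta,\zeta(\chi_s)\odot\zeta'(\chi_t)\rangle$, with local features that do not depend on $\theta$. By bilinearity, its degenerate part sums to $\langle c_\theta,U\rangle$, which is at most $\|c_\theta\|\|U\|$ in absolute value for all $\theta$ at once.

\emph{Step 3: rates.} Since $c_n\asymp Jn^{-3/2}$, the terms in Lemma \ref{B4} become
\begin{gather*}
c_n\Delta\asymp n^{\gamma_n/p-1/2}+n^{\gamma_n-p/2},\qquad c_nq^2/J\asymp n^{(1-3a)/(2p)},\\
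c_nq^{3/2}/\sqrt J\asymp n^{(\gamma_n-3a/p)/2},\qquad c_n\sqrt n\,q/J\asymp n^{-a/p}.
\end{gather*}
By \eqref{band}, all but $c_nq^2/J$ are $O(n^{-c})$ for some $c>0$. So is $c_nq^2/J$ if $a>1/3$. For every $a$, so is $h^2c_nq^2/J\asymp n^{2(\gamma_--\gamma_n)/d}$. We take $\varepsilon$ small enough that the factors $n^{C\varepsilon}$ below are absorbed.

\emph{Step 4: terms containing a residual.} Substitute $A=\bar A+(A-\bar A)$ and $B=\bar B+(B-\bar B)$ in $H$. This gives
\[
H^\circ=K_{st}(\bar A_t-\bar A_s)(\bar B_t-\bar B_s)
\]
and twelve other terms. Each of the twelve is $\pm K_{st}$ times a function of $\chi_s$ times a function of $\chi_t$. Where $\iota=1$, each of these functions is a linear functional, of norm $O(n^{C\varepsilon})$, of a possibly empty tensor product of factors
\[
\Phi(W),\qquad\Psi_Y(Y)-\E[\Psi_Y(Y)|W],\qquad\Psi_Z(Z)-\E[\Psi_Z(Z)|W].
\]
At least one of the two tensor products has mean zero given $W$. When both residuals carry the same time index, this uses $\text{H}_0$. Multiply the tensor products by $\iota K_1(W/h-\omega)$ and $\iota K_2(W/h-\omega)$, and normalize by a power of $\log n$. We get local features, one of them conditionally centered. These terms are thus uniformly negligible, by \eqref{U1} if $a>1/3$ and by \eqref{U2} if $a\le1/3$.

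\emph{Step 5: the term $H^\circ$.} Let $\Phi_t(\omega)=\Phi(W_t)-\Phi(h\omega)$. When $\iota_s\iota_t=1$,
\[
H^\circ=\Big\langle c_{\bar A}\otimes c_{\bar B},\int K_1(W_s/h-\omega)K_2(W_t/h-\omega)\{\Phi_t(\omega)-\Phi_s(\omega)\}^{\otimes2}d\omega\Big\rangle .
\]
Expanding the square gives four kernels of the form in Step 2. If $a>1/3$, they are negligible by \eqref{U1}.

If $a\le1/3$ and $l\ge4$, then $\gamma_+\le2/3$ gives $l>3d/4$. Together with $l\ge4$ this implies $l>d/2+1$. So $\|\Phi_t(\omega)\|\lesssim h|W_t/h-\omega|$. By \eqref{fac}, each of the four kernels is then $h^2$ times a kernel of the form in Step 2. They are negligible by \eqref{U1} and Step 3.

Finally, if $l=2$, use $\sup_\theta|H^\circ|\lesssim h^2\kappa((W_s-W_t)/h)$ and A5. The contribution of $H^\circ$ is then $O_p(c_nn^2h^2/J)=O_p(\sqrt n\,h^2)=o_p(1)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
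By Lemma \ref{C2} it suffices to treat $\bar S_n$. The $e_t(\theta)$ are bounded, stationary, ergodic martingale differences. The central limit theorem for such sequences (Billingsley, 1961) gives convergence of the finite-dimensional distributions.

Let $T_n\subset\bar\Theta$ consist of the points with grid orthants and with $w$ in a minimal $n^{-3/\nu}$-net of $\W$. It has polynomially many elements. By Lemma \ref{C1} and A2, with probability tending to one, each $\theta$ has a point $\theta'\in T_n$ with $\varrho(\theta,\theta')\lesssim n^{-3}$ and
\begin{equation}\label{net}
\sum_t\big\{|e_t(\theta)-e_t(\theta')|+|\widehat e_t(\theta)-\widehat e_t(\theta')|\big\}\lesssim n^{-2}\sum_t\{1+C_\varphi(W_t)\}=o_p(1).
\end{equation}
For $\widehat e_t$ we used $|\widehat f_t|\lesssim J\le n$. By \eqref{markov} and Lemma \ref{C1}(i),
\[
\E[\{e_t(\theta)-e_t(\theta')\}^2|\F_{t-1}]\lesssim\varrho(\theta,\theta')^{1/(d+1)}\qquad\text{for all }\theta,\theta'\in\bar\Theta.
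\]
So by Lemma \ref{B1}(iii), the largest of $m\ge2$ increments of $\bar S_n$ over distances at most $\delta$ has expectation $O(\delta^{1/(2d+2)}\sqrt{\log m}+n^{-1/2}\log m)$. Chain through $2^{-j}$-nets of $T_n$, of size $2^{O(j)}$, for $j_0\le j\le\lceil\log_2n\rceil$, and end with $T_n$ itself. This gives
\[
\E\max_{\theta,\theta'\in T_n,\ \varrho(\theta,\theta')\le2^{-j_0}}|\bar S_n(\theta)-\bar S_n(\theta')|\lesssim\sum_{j\ge j_0}\sqrt j\,2^{-j/(2d+2)}+\frac{\log^2n}{\sqrt n}.
\]
With \eqref{net}, $\bar S_n$ is asymptotically equicontinuous on the totally bounded space $(\Theta,\varrho)$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor1}.}
For $KS_n$ use the continuous mapping theorem. For $CvM_n$, partition $\Theta$ into finitely many Borel sets of small $\varrho$-diameter. By equicontinuity, $S_n^2$ and $S_\infty^2$ are uniformly close in probability to step functions on this partition. By the ergodic theorem, the $F_n$-mass of each set converges to its $P_0$-mass. Let the diameter tend to zero. \qed

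\medskip\noindent\textbf{Proof of Theorem \ref{thm2}.}
Let $f$ be a smooth even density, supported in $[-2,2]^d$ and equal to a constant $c_0>0$ on $[-1,1]^d$. The responses take values in $\{0,1\}$, so that $A_t=1-Y_t$ and $B_t=1-Z_t$ at $\theta=(w_0,0,0)$. They are always drawn independently of each other and of the past, given $W_t$. Thus \eqref{markov} and $\text{H}_0$ hold.

We call the responses \emph{fair} if both are Bernoulli$(1/2)$ given $W_t$. Put $\sigma_t=(2A_t-1)(2B_t-1)$. Averaging $H(\chi_s,\chi_t)$ over fair responses at time $t$ gives $K_{st}\sigma_s/4$.

\smallskip\emph{Case 1: $\gamma>1$.} Take i.i.d.\ data with fair responses. Given all the $W_t$, $S_n$ is a polynomial of degree two in independent signs. Its conditional second moment is at least $c_n^2\sum_{s<t}K_{st}^2/8$. The sum has mean of order $n^2/J\to\infty$ and variance $O(n^2/J+n^3/J^2)$. By Lemma \ref{B1}(v) and the Paley--Zygmund inequality, $S_n^2\gtrsim J/n\to\infty$ with probability bounded away from zero.

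\smallskip\emph{Case 2: $\gamma\le1$ and $\gamma<d/(2l)$.} Take i.i.d.\ data with $\bar A=\bar B=1/2+\psi$. Here $\psi\ne0$ is smooth, compactly supported in $(-1,1)^d$, and $|\psi|\le1/4$. With $K_h=JK(\cdot/h)$, Taylor expansion and integration by parts give
\begin{align*}
JH_0&=2\int\psi^2f\,(K_h*f)-2\int\psi f\,\{K_h*(\psi f)\}\\
&=\frac{2(-1)^{l/2+1}c_0^2h^l}{l!}\int u^lk(u)\,du\,\sum_j\int(\partial_j^{l/2}\psi)^2+o(h^l).
\end{align*}
So $|\E S_n|=\sqrt nJ|H_0|/2\to\infty$, while $\mathrm{Var}(S_n)=O(1+J/n)=O(1)$.

\smallskip From now on $d/(2l)\le\gamma\le1$. By \eqref{hoef}, $S_n=c_n\sum_{s<t}\bar H_{st}+O_p(1)$. Since $|\bar H_{st}|\lesssim|K_{st}|+1/J$, A5 implies
\begin{equation}\label{crude}
\E|\bar H_{st}|+\E\bar H_{st}^2\lesssim1/J,\qquad\E\Big(\sum_{s\le n,\,s\ne t}|\bar H_{st}|\Big)^2\lesssim n^2/J^2.
\end{equation}
We prove divergence along sample sizes $n_j$. Each construction attaches a length $L_j$ to $n_j$, and we let $n_j$ grow so fast that
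\[
L_{j+1}>n_j>4L_j,\qquad4^j+L_{j-1}\le\log n_j.
\]

\emph{Case 3: $\gamma>(1+a)/2$.} Let $h_j,J_j$ be the values of $h,J$ at $n_j$, and let $L_j=\lceil J_j^{1/(1+a)}\rceil$. Divide $[-1,1]^d$ into equal cubes with side of order $h_j$, so small that $K((x-x')/h_j)\ge K(0)/2$ within each cube. These cubes and the complement of $[-1,1]^d$ are the cells of level $j$.

Give each $t\in\mathbb Z$ an independent \emph{mark}, made of a color and an independent role. The color is $(j,i)$ with probability $2^{-j}/L_j$, for $j\ge1$ and $1\le i\le L_j$. The role is $1$ or $2$ with equal probability. Times $s<t$ are \emph{paired} if $t$ is the next time after $s$ with the same color, $s$ has role $1$, and $t$ has role $2$. Pairs are disjoint. Given the marks, the pairs and the unpaired times are independent \emph{units}.

Responses are fair. The $W_t$ are independent draws from $f$, with one exception. A pair with $L_j\le t-s\le2L_j$ is made active with probability $L_j^{-a}$. If it is active and $\sigma_s=1$, then $W_t$ is drawn from $f$ conditioned on the level-$j$ cell of $W_s$. The process is stationary, and each $\chi_t$ has law $P_0$ given the marks.

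We verify A1. Given the marks, the law of $(\chi_t)_{t\le0}$ depends only on the marks at times $t\le0$. Likewise the law of $(\chi_t)_{t\ge s}$ depends only on those at times $t\ge s$. So the conditional probabilities of a past event and a future event are independent, and it suffices to bound the conditional covariance of the two events. A pair with one member on each side has law $(1-\rho)P_0^{\otimes2}+\rho Q$, where $Q$ has marginals $P_0$ and $\rho\le(s/2)^{-a}$. Its maximal correlation is at most $\rho$. Lemma \ref{B1}(iv) gives $\alpha(s)=O(s^{-a})$.

We verify A5. Given the marks, $(W_s,W_t)$ for a pair has density $\lesssim(t-s)f\otimes f$, because $L_j^{-a}J_j\le L_j$. So it suffices to show that $r$ given disjoint couples of times, with lags $\ell_1,\dots,\ell_r$, are all paired with probability at most $C_r\prod_i\ell_i^{-1}$. Fix their colors, with probabilities $\pi_i$. A time that is not an endpoint must avoid the color of each couple that spans it. It does so with probability at most $\exp(-r^{-1}\sum\pi_i)$, the sum running over those couples. The probability for these colors is thus at most
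\[
\prod_i\pi_i^2e^{-\pi_i(\ell_i-2r)/r}\le\prod_i\frac{e^2r\pi_i}{\ell_i}.
\]
Summing over colors proves A5 with $g=f$.

Now take $n=n_j$ and split $\sum_{s<t}\bar H_{st}$ into three parts.
\begin{itemize}
\item Terms with $s,t$ in different units are orthogonal given the marks, unless they involve the same two units. By \eqref{crude}, $c_n$ times their sum is $O_p(\sqrt{J/n})=O_p(1)$.
\item Pairs with lag outside $[L_j,2L_j]$ have conditional density $\lesssim L_{j-1}f\otimes f$. They contribute $O_p(c_nnL_{j-1}/J)=o_p(1)$.
\item The remaining pairs give conditionally independent terms. Each has mean $\E[K_{st}\sigma_s|\text{marks}]/4\gtrsim L_j^{-a}$ and second moment $O(L_j^{-a})$. Indeed, active pairs with $\sigma_s=1$ and $W_s\in[-1,1]^d$ have $K_{st}\ge K(0)/2$, and all other outcomes contribute $O(1/J)=o(L_j^{-a})$.
\end{itemize}
Two times with lag in $[L_j,2L_j]$ are paired with probability $\gtrsim4^{-j}/L_j$. So the number of pairs in the third part has mean $\gtrsim4^{-j}n$. Changing one mark changes this number by a bounded amount, so its variance is $O(n)$. By Chebyshev's inequality, with probability tending to one the third part contributes at least a constant times
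\[
c_n4^{-j}nL_j^{-a}\asymp4^{-j}n^{\gamma/(1+a)-1/2}\to\infty.
\]

\smallskip\emph{The episode construction.} In the remaining cases $\gamma\le\min\{1,(1+a)/2\}$, and either $\gamma>3a/(1+a)$ or $\gamma<\gamma_-$. Both force $a<1/3$, and hence $\gamma<1/(1+a)$. Put $L_j=\lceil n_j^{1/(1+a)}\rceil$.

For each level $j$ we specify below an array of $2L_j$ observations. Given the earlier entries and an auxiliary fair sign $\tau$, entry $t$ has law $\{1+\vartheta_t(x)\}\,dP_0(x,y,z)$, where
\begin{equation}\label{tilt}
|\vartheta_t|\le1,\qquad\int\vartheta_tf=0,\qquad\E\vartheta_t(x)=0\ \text{ for every }x.
\end{equation}
Thus each entry has law $P_0$, and any $m$ of the $W$'s have density at most $2^mf^{\otimes m}$.

Independently for each $j$ and $i\in\mathbb Z$, with probability $L_j^{-1-a}$ place an \emph{episode} on the times $i+1,\dots,i+2L_j$. Each episode carries an independent copy of the level-$j$ array. Every time lies in finitely many episodes a.s. Read $\chi_t$ from the longest episode covering $t$, taking the earliest in a tie. If there is none, draw $\chi_t$ independently from $P_0$.

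This process is stationary. Conditioning on the positions of the episodes verifies \eqref{markov} and A5. Deleting the episodes that cover both $0$ and $s$ makes $(\chi_t)_{t\le0}$ and $(\chi_t)_{t\ge s}$ independent. It changes the process with probability at most $\sum_{j:2L_j>s}2L_j^{-a}=O(s^{-a})$, which proves A1.

Take $n=n_j$ and $L=L_j$. With probability tending to $e^{-1}$, exactly one episode of level $j$ or higher meets $[1,n]$, and it has level $j$ and lies inside $[1,n]$. Condition on this event and on the interval $I$ that the episode occupies. The bounds \eqref{crude} still hold. Outside $I$ the data are independent of the array and have dependence range $\ell=2L_{j-1}\le2\log n$. We split the sum again.
\begin{itemize}
\item Let $s,t\notin I$. Terms with $t-s\le\ell$ sum to $O_p(n\ell/J)$. Each other term is orthogonal to all but $O(\ell^2)$ terms of its kind, so these sum to $O_p(\ell n/\sqrt J)$.
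\item The terms with one index in $I$ sum to $\sum_{t\notin I}\sum_{s\in I}\bar H_{st}$. Given the array, this is a sum over $t$ of centered $\ell$-dependent variables. It is $O_p(\sqrt\ell\,n^{3/2}/J)$.
\item Let $s,t\in I$. Subtract from $\sum_{s\in I,s<t}\bar H_{st}$ its mean given $\tau$ and the earlier entries. Summing over $t$ leaves a martingale of size $O_p(n^{3/2}/J)$.
\end{itemize}
Numbering the array from $1$ to $2L$, we conclude that
\begin{equation}\label{Xi}
S_n=c_n\Xi+O_p(\log n),\qquad\Xi=\sum_{1\le s<t\le2L}\int\bar H(\chi_s,\chi)\,\vartheta_t(x)\,dP_0(\chi),
\end{equation}
where $\chi=(x,y,z)$ and $\bar H(\cdot,\cdot)$ is the degenerate kernel.

\smallskip\emph{Case 4: $\gamma>3a/(1+a)$.} Use fair responses, and let $\vartheta_t=0$ for $t\le L$. For $t>L$ let $\vartheta_t=\frac12(\operatorname{sgn}M-\int f\operatorname{sgn}M)$, where
\[
M(x)=\sum_{s\le L}\sigma_s\Big\{K\Big(\frac{x-W_s}h\Big)-\int K\Big(\frac{x'-W_s}h\Big)f(x')\,dx'\Big\}.
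\]
Reversing all the $\sigma_s$ reverses $\vartheta_t$, so \eqref{tilt} holds. The integral in \eqref{Xi} equals $\frac14\sigma_s\int K((x-W_s)/h)\vartheta_t(x)f(x)\,dx$. For $s>L$, the signs $\sigma_s$ are independent of their total coefficients, which are $O(L/J)$. Since $\int Mf=0$,
\[
\Xi=\frac L8\int|M|f+O_p(L^{3/2}/J).
\]
Each $M(x)$ is a sum of $L$ bounded centered i.i.d.\ terms. Their variance is $O(1/J)$, and is of exact order $1/J$ on $[-1/2,1/2]^d$. As $L/J\to\infty$, we get $\E M(x)^4\lesssim(L/J)^2$. H\"older's inequality then gives $\E|M(x)|\gtrsim\sqrt{L/J}$ on that cube. Also $\E(\int|M|f)^2\lesssim L/J$. By the Paley--Zygmund inequality, with probability bounded away from zero,
\[
c_n\Xi\gtrsim c_nL^{3/2}/\sqrt J\asymp n^{\{\gamma-3a/(1+a)\}/2}.
\]
This dominates the remainder in \eqref{Xi}.

\smallskip\emph{Case 5: $\gamma<\gamma_-$.} Let $\bar A(x)=\bar B(x)=1/2+x_1/10$ on $[-2,2]^d$, extended smoothly. The function $u^2k(u)$ is even, integrable and nonzero. So there is $\lambda>0$ with $c_\lambda=\int u^2k(u)\cos(\lambda u)\,du\ne0$. Let $\vartheta_t(x)=\tau\sin(\lambda x_1/h)$. Then \eqref{tilt} holds because $f$ is even.

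Given $\tau$, the entries are i.i.d., and each integral in \eqref{Xi} is $O(1/J)$. So $\Xi$ has conditional variance $O(L^3/J^2)$. Its conditional mean is $\binom{2L}2/100$ times
\[
\iint K\Big(\frac{x-x'}h\Big)(x_1-x_1')^2\sin\frac{\lambda x_1}h\sin\frac{\lambda x_1'}h\,f(x)f(x')\,dx\,dx'=\frac{h^2}J\Big\{\frac{c_\lambda}2\int f^2+o(1)\Big\}.
\]
To see this, substitute $x'=x+hu$, write the product of sines as a difference of cosines, and apply the Riemann--Lebesgue lemma. Hence $|c_n\Xi|$ is of order $h^2L^2n^{-3/2}\asymp n^{2(\gamma_--\gamma)/d}$, which dominates the remainder in \eqref{Xi}. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm3}.}
Again take $a\le1$. Let $N$ be the centered sum over $t\le n$ of $K_1(W_t/h-\cdot)\Psi_Y(Y_t)$. Lemma \ref{B3}(i) and (ii) give $\|N\|^2=O_p^*(n+q^2/J)$. By \eqref{fac} and Taylor's formula, for grid orthants $Q$,
\[
|\widehat p_{Y,t}(Q)-\pr(Y_t\in Q|W_t)f(W_t)|\lesssim h^l+\frac Jn+\frac Jn\|c_Q\|\int\kappa(W_t/h-\omega)\|N(\omega)\|\,d\omega.
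\]
The functions $\kappa(W_t/h-\cdot)$ have Gram matrix $(\bar\kappa_{st})$. Its norm is at most its largest row sum, which is $O_p^*(n/J)$ by Lemma \ref{B2}. Therefore
\begin{equation}\label{l2}
\max_Q\frac1n\sum_t|\widehat p_{Y,t}(Q)-\pr(Y_t\in Q|W_t)f(W_t)|^2=O_p^*\Big(h^{2l}+\frac Jn+\frac{q^2}{n^2}\Big)=O_p(n^{-c})
\end{equation}
for some $c>0$. The same holds for $Z$, and $Q=\R^{d_y}$ covers $\widehat f_t$. By Lemma \ref{C1}, \eqref{l2} extends to all orthants. Since $n^{-1/2}S_n=n^{-1}\sum_tA_t(B_t\widehat f_t-\widehat p_{Z,t})$, the ergodic theorem gives the second claim.

Because $\widehat F$ and $F$ lie in $[0,1]$, we have $f|\widehat F-F|\le2|\widehat f-f|+|\widehat p-Ff|$. So \eqref{l2} gives $\max_{T_n}n^{-1}\sum_t(\widehat e_t-e_t)^2=O_p(n^{-c})$. Put $\bar S_n^*=n^{-1/2}\sum_te_tv_t$. Hoeffding's inequality given the data, a union bound over $T_n$, and \eqref{net} show that $\sup_\Theta|S_n^*-\bar S_n^*|=o_p(1)$.

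The $e_tv_t$ are bounded martingale differences whether or not $\text{H}_0$ holds. They obey the conditional variance bound in the proof of Theorem \ref{thm1}, so $\bar S_n^*$ is asymptotically equicontinuous. By Markov's inequality, this also holds conditionally on the data, in probability. Finally, $n^{-1}\sum_te_t(\theta)e_t(\theta')\to\E[e_1(\theta)e_1(\theta')]$ a.s. Lindeberg's theorem then gives conditional convergence of the finite-dimensional distributions. \qed

\end{document}
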